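# When Caring About Decentralisation Reduces It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azouvi and Hicks model *decentralisation conscious players* who value the normalised total effort (NTE) of a system. We ask whether players who value a measure of decentralisation obtain at least as much of it as selfish players with the same costs would. We consider pure Nash equilibria with linear costs, a proportional reward and logarithmic reliability, and call a measure *safe* if every game has an equilibrium in which they do.

The NTE is safe. It is the only safe measure among those that are multiplicative and satisfy basic symmetry, normalisation and concavity conditions. Under Shannon entropy, the Herfindahl index or the Gini coefficient, a single conscious player can make every equilibrium worse by their own measure.

For the Rényi entropy of finite order $\alpha>0$, the worst-case fraction of the selfish entropy that survives is exactly $\max(0,1-1/\alpha)$, whether the best or the worst equilibrium is played. For the NTE, it is $1$ in the best equilibrium and $0$ in the worst, and any loss requires conscious players who are tied for the largest share.

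## 1 Introduction

A proportional reward turns small differences in cost into large differences in power, so selfish miners tend to form an oligopoly [1]. One reason to hope for a better outcome is that miners benefit from the system being decentralised. Azouvi and Hicks [3] formalise this with players who value the normalised total effort, which is the total effort divided by the largest contribution. Other statistics could play the same role, and entropy, the Herfindahl index and the Gini coefficient may appear to be better choices because they use the whole distribution of effort.

Does a system become more decentralised when its players care about decentralisation?

An example shows that it may not. Suppose that the reward is $1$, one player pays $0.6$ per unit of effort, and a hundred others pay $1$. If all are selfish, the inverse Herfindahl index of the equilibrium is about $6.0$. Now let three of the hundred add $0.35$ times the logarithm of that index to their utility. There is an equilibrium in which they hold $20\%$ each, the large player holds $40\%$, and the other ninety-seven leave. The index falls to about $3.6$. Effort that was meant to dilute the large player has mostly displaced the small ones.

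*Our contributions.* We show that whether this can happen in every equilibrium depends on the measure, and that avoiding it characterises the NTE among multiplicative measures. All results concern pure equilibria of the game in Section 2, in which some players may be selfish.

In Section 3, we show that the best equilibrium NTE never falls when players care more about it. In Section 4, we show that a safe measure must ignore how effort is distributed behind a majority player. This rules out the three alternatives above and leads to the characterisation. In Section 5, we determine the worst-case loss for every Rényi entropy of positive order. Section 6 covers the limits of the model and earlier work.

## 2 Modelling Decentralisation And Its Measurement

There are $n\ge2$ players with contributions $x_i\ge0$. We write $X=\sum_i x_i$ for the total effort, $s_i=x_i/X$ for the shares, and $a^+=\max(a,0)$. Decentralisation is expressed as an effective number of players.

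**Definition 1 (Measure).** A *measure* is a function $F$ on finite probability vectors with the following properties.

1. It is unchanged by permuting the shares or appending zero shares.
2. On vectors with $n$ entries, $F\le n$, with equality exactly at the uniform vector.
3. On vectors with $n$ entries, $F=\varphi\circ G$, where $G$ is continuous and concave, and $\varphi$ is twice continuously differentiable with $\varphi'>0$ on the range of $G$.

It is *multiplicative* if $F(s\otimes s')=F(s)F(s')$, where $s\otimes s'$ has entries $s_is'_j$.

The main examples are the Hill numbers [7],

$$F_\alpha(s)=\Big(\sum_i s_i^\alpha\Big)^{1/(1-\alpha)},\qquad 0<\alpha\le\infty,$$

defined by limits at $\alpha=1$ and $\alpha=\infty$. They are multiplicative measures, and $\ln F_\alpha$ is the Rényi entropy of order $\alpha$. Thus $\ln F_1$ is Shannon entropy, $F_2$ is the inverse Herfindahl index, and $F_\infty=1/\max_i s_i$ is the NTE. The Gini coefficient gives the measure $n(1-\mathrm{Gini})=\sum_{i,j}\min(s_i,s_j)$.

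We write $s\prec s'$ if, for every $k$, the $k$ largest entries of $s$ sum to at most the $k$ largest entries of $s'$. After padding with zeros, $s$ is then a convex combination of permutations of $s'$ [10]. Hence $F(s)\ge F(s')$ for every measure, and in particular $F\ge1$.

**Definition 2 ($F$-game).** Given a reward $R>0$, costs $c_i>0$ and valuations $v_i\ge0$, player $i$ has utility

$$u_i=v_i\ln F(s)+Rs_i-c_ix_i, \tag{1}$$

with $u_i=0$ if $X=0$. The player is *conscious* if $v_i>0$ and *selfish* otherwise. An *equilibrium* is a pure Nash equilibrium.

For $F=F_\infty$, this is the game with a reward in [3], except that we allow selfish players and equal benefit-cost ratios. Dividing by $R$, we take $R=1$ unless stated otherwise.

At least two players contribute in any equilibrium. A lone contributor would gain by halving their effort, and if nobody contributes then a small effort wins the whole reward.

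If the others contribute $Y>0$ in total, player $i$ can equivalently choose their own share $\sigma\in[0,1)$. The share vector is affine in $\sigma$, and the player's *profit* (reward minus cost) is

$$\pi(\sigma)=\sigma-c_iY\frac{\sigma}{1-\sigma},\qquad \pi''\le-2c_iY. \tag{2}$$

A selfish player is therefore playing a best response exactly when

$$s_i=(1-c_iX)^+. \tag{3}$$

If all players are selfish, there is a unique equilibrium, whose total effort $X^0$ solves $\sum_i(1-c_iX^0)^+=1$ [1, Theorem 1]. We call its shares $s^0$ the *selfish benchmark*.

**Definition 3 (Safety).** A measure $F$ is *safe* if every $F$-game has an equilibrium with $F(s)\ge F(s^0)$, where $s^0$ is the selfish benchmark for the same costs.

Safety is a weak requirement. It lets players coordinate on their most decentralised equilibrium, and only asks that their concern does no harm.

## 3 Players Who Value The Normalised Total Effort

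The NTE satisfies a stronger property, proved in Appendix A.

**Theorem 1.** *Consider an equilibrium of an $F_\infty$-game. If any valuations are raised, or the reward is lowered to another positive value, the new game has an equilibrium with at least the same NTE. In particular, the NTE is safe.*

The intuition is that the NTE gives equal credit to all effort below the largest contribution, so nothing is lost when a medium player displaces small ones. The proof must also deal with utilities that are not concave, since a player may reject every small increase in effort and still gain from a large one.

The theorem cannot be extended to all equilibria.

**Example 1.** Let $n\ge3$ players have cost $1$, so the selfish NTE is $n$. Give two of them a valuation of at least $1/2$ and leave the others selfish. Then it is an equilibrium for these two to contribute $1/2$ each while the others free ride (see Appendix A). Each conscious player keeps up in order to dilute the other, and the NTE falls to $2$.

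Theorem 4 will show that an equilibrium can fall below the selfish NTE only through such a tie.

## 4 Players Who Value Other Measures

The next theorem applies to any measure that can distinguish two systems whose largest players hold the same share of at least one half. Its proof is in Appendix B.

**Theorem 2.** *Let $F$ be a measure. Suppose that $F(s)\ne F(m,1-m)$ for some $s$ with largest share $m\ge1/2$. Then there are costs and a player with the following property. If that player has any sufficiently small positive valuation and all others are selfish, the $F$-game has an equilibrium, and every equilibrium has a strictly smaller value of $F$ than the selfish benchmark.*

Comparing $(\frac12,\frac14,\frac14)$ with $(\frac12,\frac12)$ shows that the theorem covers the Gini measure and every Hill number of finite order. The failure needs neither strong preferences nor poor coordination.

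For multiplicative measures, this restriction on majorities determines the measure everywhere. We prove this in Appendix C.

**Theorem 3.** *A multiplicative measure is safe if and only if it is the NTE.*

## 5 How Much Decentralisation Can Be Lost

### 5.1 A guarantee

For finite $\alpha$, write $\mu=1/F_\alpha(s)$ and

$$g(t)=\frac{\alpha}{\alpha-1}\big(1-t^{\alpha-1}\big),$$

with $g(t)=-\ln t$ when $\alpha=1$. The function $g$ is strictly decreasing and $g(1)=0$. It is infinite at $0$ when $\alpha\le1$, and we read $v_ig$ as $0$ when $v_i=0$.

**Lemma 1.** *In an $F_\alpha$-game with $\alpha<\infty$, consider a profile with at least two contributors. If $x_i$ is a best response, then*

$$s_i\ge1-c_iX+v_i\,g(s_i/\mu),\quad\text{with equality if }s_i>0. \tag{4}$$

*The converse holds if $v_i=0$, if $\alpha\le1$, or if $s_i\le\mu$.*

The lemma verifies the example in the introduction, where $X=1$, $\mu=0.28$ and $0.35\,g(0.2/0.28)=0.2$. It also leads to a lower bound in which the NTE appears even when the players value another measure. Both are proved in Appendix D.

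**Theorem 4.** *For $0<\alpha<\infty$, every equilibrium of an $F_\alpha$-game satisfies*

$$F_\alpha(s)\ge F_\infty(s^0).$$

*If $\alpha>1$, it follows that $F_\alpha(s)\ge F_\alpha(s^0)^{1-1/\alpha}$. The first inequality also holds for $\alpha=\infty$, unless the largest share is held by two or more players who are all conscious.*

### 5.2 Matching examples

The exponent in Theorem 4 cannot be improved, even for the best equilibrium. For $\alpha\le1$, which includes Shannon entropy, one player with a fixed valuation can remove almost all decentralisation. The proof is in Appendix E.

**Theorem 5.** *Let $0<\alpha\le1$, $v>0$, $K>2$ and $\varepsilon>0$. There is an $F_\alpha$-game with one conscious player, of valuation $v$, such that $F_\alpha(s^0)\ge K$, an equilibrium exists, and every equilibrium has $F_\alpha(s)\le1+\varepsilon$.*

For $\alpha>1$, we use a large crowd of mildly conscious players and a smaller group who care more. Whenever the crowd holds most of the effort, a low-cost player has a profitable deviation. The only equilibria left are those in which the smaller group holds a substantial part of the system. The proof is in Appendix F.

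**Theorem 6.** *Let $1<\alpha<\infty$. There are $F_\alpha$-games with $F_\alpha(s^0)$ arbitrarily large in which an equilibrium exists and every equilibrium has*

$$F_\alpha(s)\le210\,F_\alpha(s^0)^{1-1/\alpha}.$$

Thus players who value the inverse Herfindahl index can reduce $K$ effective players to the order of $\sqrt K$, and no further. Combining Theorems 1, 4, 5 and 6 with Example 1 gives the worst case at every order.

**Corollary 1.** *Over all $F_\alpha$-games that have an equilibrium, the infimum of the reliability ratio $\ln F_\alpha(s)/\ln F_\alpha(s^0)$ is as follows.*

| Order | Best equilibrium | Worst equilibrium |
|---|---|---|
| $0<\alpha\le1$ | $0$ | $0$ |
| $1<\alpha<\infty$ | $1-1/\alpha$ | $1-1/\alpha$ |
| $\alpha=\infty$ (NTE) | $1$ | $0$ |

## 6 Discussion

### 6.1 The role of the measure

A statistic that describes a system well may be a poor objective for its participants. An observer wants a measure that notices when many small players are replaced by one medium player. By Theorem 2, a measure that notices this behind a majority player is unsafe, because a conscious player causes exactly this replacement. The distinction matters if valuations follow a published statistic, for instance through the price of a token.

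### 6.2 Limits of the model

We assume complete information, linear costs and a measure shared by all conscious players. Definition 1 excludes discontinuous measures such as the Nakamoto coefficient. For measures that are not multiplicative, Theorem 2 gives a necessary condition for safety but no classification.

We do not study mixed equilibria, and we do not claim that every game of finite order has a pure equilibrium. Existence is proved separately for each of our constructions.

### 6.3 Related Work

Azouvi and Hicks [3] introduce the NTE within Varian's reliability model [13]. They analyse the game without a reward, and the two-player game with one. They also argue from non-myopic deviations that a reward may encourage centralisation, and Theorem 1 gives a counterpart for the best Nash equilibrium.

The selfish benchmark is Tullock's contest [12], solved for unequal players by Hillman and Riley [8] and applied to mining by Arnosti and Weinberg [1]. Writing shares as functions of total effort follows Cornes and Hartley [5]. Ferraioli et al. [6] let the value of a token depend on decentralisation in a repeated game with binary participation. They compare reward policies, whereas we fix the reward rule and compare measures.

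It is known that social preferences can backfire. Montero [11] shows that inequity aversion can increase inequity in bargaining, and Chen et al. [4] show that altruism can worsen the price of anarchy. The closest result for contests is due to Hoffmann and Kolmar [9], whose players care about the distribution of payoffs. They find multiple equilibria when players are similar, and a unique equilibrium that is more egalitarian than the selfish one when players differ enough.

The tensor power argument in Appendix C is standard, and is used by Aubrun and Nechita [2] to characterise $\ell_p$ norms. We know of no earlier characterisation of a decentralisation measure by its effect on equilibria, nor of earlier bounds on the ratios in Corollary 1.

## 7 Conclusion

We have compared decentralisation conscious players with selfish players who face the same costs. Among the multiplicative measures of Definition 1, only the NTE guarantees a pure equilibrium in which their concern does no harm. For Rényi entropies of finite order $\alpha$, the guaranteed fraction of the selfish reliability is exactly $(1-1/\alpha)^+$. It remains open whether mixed equilibria or other reward rules can improve this fraction.

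## A Proof of Theorem 1

After normalisation, lowering $R$ multiplies all valuations and costs by a common factor greater than $1$. A common factor in the costs only rescales the contributions, so it suffices to consider raising valuations.

Put $a_i(X)=1+v_i-c_iX$. Fix the contributions of everyone except player $i$, and let $Z>0$ be the largest of them. The function

$$U_i(x_i)=v_i\ln(X/Z)+x_i/X-c_ix_i$$

is strictly concave and satisfies $XU_i'=a_i(X)-s_i$. We have $u_i=U_i$ for $x_i\le Z$, and $u_i=U_i-v_i\ln(x_i/Z)\le U_i$ for $x_i>Z$.

Call a pair $(m,X)\in[1/n,1)\times[0,\infty)$ *admissible* if

$$\sum_i\min\big(m,a_i(X)^+\big)\ge1, \tag{5}$$

$$(t-m)\Big(1-\frac{c_iX}{1-t}\Big)\le v_i\ln\frac tm\quad\text{for all }i\text{ and all }t\in(m,1). \tag{6}$$

Moving from share $m$ to share $t$ takes extra effort $X(t-m)/(1-t)$. Condition (6) therefore says that a player holding the largest share $m$ cannot gain by contributing more. It holds for player $i$ whenever $c_iX\ge1-m$, and it is preserved when $X$ increases.

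Both conditions are preserved when valuations increase. The following two claims therefore prove the monotonicity, and safety follows by starting from zero valuations.

**Claim 1.** *An equilibrium with largest share $m$ and total effort $X$ gives an admissible pair.*

If $s_i<m$, then $u_i=U_i$ near $x_i$, so $s_i=a_i(X)^+$. This gives $c_iX\ge1-m$, and hence (6).

If $s_i=m$, then (6) holds because the player cannot gain by contributing more. If the player is tied, the left derivative gives $a_i(X)\ge m$. Otherwise the first-order condition gives

$$a_i(X)=m+v_i/m\ge m. \tag{7}$$

Thus the sum in (5) is $\sum_is_i=1$.

**Claim 2.** *If $(\bar m,\bar X)$ is admissible, some equilibrium has largest share at most $\bar m$.*

The admissible pairs with $m\le\bar m$ form a closed set, which is bounded by (5). Choose the least $m$ in this set, and then the greatest $X$. Maximality forces equality in (5). It also forces $X>0$, because $a_i(0)>m$ makes the sum constant near $X=0$. Define

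$$s_i=\min\big(m,a_i(X)^+\big),\qquad x_i=s_iX.$$

Some share equals $m$. Otherwise $m'=\max_is_i<m$ would satisfy (5) and $c_iX\ge1-m'$ for all $i$, contradicting minimality.

A player with $s_i<m$ maximises $U_i$ at a point where $u_i=U_i$, and so plays a best response. A player with $s_i=m$ cannot gain by contributing more, by (6). If that player is tied, they cannot gain by contributing less either, because $U_i'(x_i)\ge0$.

It remains to consider a sole largest player, say player 1. Suppose that they have a best response $x_1'$ that is strictly better than $x_1$. Then $x_1'<x_1$. Since $u_1=U_1$ is strictly increasing on $[0,Z]$, we also have $x_1'\ge Z$. The player's new share $m'<m$ is therefore still a largest share.

Put $r=(1-m')/(1-m)>1$ and $z=\max_{j\ne1}s_j>0$. After the deviation, the total effort is $X/r$ and the other shares are $rs_j$. Hence $rz\le\min(m',1-m')\le1/2$. Define

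$$X''=X\,\frac{1-rz}{1-z}<X.$$

As $rz(1-rz)\ge z(1-z)$, we have $X''\ge X/r$. We show that $(m',X'')$ is admissible.

For player 1, condition (6) holds at $(m',X/r)$ because $x_1'$ is optimal, so it holds at $(m',X'')$. For $j\ne1$, we have $c_jX\ge1+v_j-s_j\ge1-z$. Thus $c_jX''\ge1-rz\ge1-m'$, which gives (6).

For (5), we have $a_1(X'')\ge a_1(X)\ge m>m'$. Each contributing $j\ne1$ satisfies

$$a_j(X'')=s_j+c_jX\,\frac{(r-1)z}{1-z}\ge s_j+(r-1)z\ge rs_j.$$

Since $rs_j\le m'$, the sum in (5) is at least $m'+r(1-m)=1$. This contradicts the minimality of $m$. ∎

In Example 1, $X=1$ and $m=1/2$. The selfish players satisfy (3). The two tied players have $a_i(1)=v_i\ge m$ and $c_iX\ge1-m$, so neither can gain by moving in either direction.

## B Proof of Theorem 2

Let the vector in the hypothesis have $r+1$ entries, and put $t=1-m>0$. Since $(m,t/r,\dots,t/r)\prec s\prec(m,t)$, we have

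$$F(m,t/r,\dots,t/r)>F(m,t). \tag{8}$$

By continuity, we may decrease $t$ slightly, keeping $m=1-t$, and assume that $t<1/2$.

**The game.** There is a selfish leader of cost $t$, a conscious player of cost $c$ to be chosen, and $N\ge2$ selfish players of cost $1$. For $0\le\lambda\le\bar\lambda=t/(N+t)$, define

$$\tau(\lambda)=t-(N+t)\lambda,\qquad p(\lambda)=\big(m+t\lambda,\ \tau(\lambda),\ \lambda,\dots,\lambda\big).$$

By (3), $x(\lambda)=(1-\lambda)p(\lambda)$ is the only profile with total effort $1-\lambda$ in which all selfish players play best responses.

Take $N$ to be a multiple of $r$. Merging the last $N$ entries of $p(\bar\lambda)$ into $r$ equal groups cannot increase $F$. After its zero entry is removed, the merged vector tends to $(m,t/r,\dots,t/r)$ as $N\to\infty$. By (8), we can fix $N$ so that $F(p(\bar\lambda))>F(p(0))$. The continuous concave function $G(p(\lambda))$ is then strictly increasing near $0$.

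Let $p(\lambda;\sigma)$ be the share vector obtained from $x(\lambda)$ when the conscious player alone moves to share $\sigma$. Definition 1 gives $F(p(0;1/2))=2>F(p(0))$. We can therefore choose $\lambda_0>0$ such that, on $I=[0,2\lambda_0]$:

- (a) $F(p(\lambda))$ is strictly increasing;
- (b) $F(p(\lambda;1/2))>F(p(\lambda))$;
- (c) $\tau(\lambda)>\lambda$.

Set $c=(1-\tau(\lambda_0))/(1-\lambda_0)$, which is less than $1$ by (c). The conscious player's marginal profit at $x(\lambda)$ is

$$\frac{1-\tau(\lambda)}{1-\lambda}-c, \tag{9}$$

which has the sign of $\lambda-\lambda_0$. In particular, $s^0=p(\lambda_0)$.

**Every equilibrium is worse.** Let $v$ be the conscious player's valuation. Equilibrium utilities are non-negative, so $c_ix_i\le1+v\ln n$. Also $N(1-X)^+\le1$, so $X\ge1/2$.

Utilities are continuous away from the zero profile. Any limit of equilibria as $v\to0$ therefore has non-negative profits and no profitable deviation to a positive contribution, so it is the selfish equilibrium. Hence, for small $v$, every equilibrium equals $x(\lambda)$ for some $\lambda\in I$.

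By (b), concavity of $G$ and $\tau(\lambda)<1/2$, the function $\sigma\mapsto\ln F(p(\lambda;\sigma))$ has a positive right derivative at $\tau(\lambda)$. If $\lambda\ge\lambda_0$, then (9) is non-negative too, and the conscious player gains by contributing more. Thus $\lambda<\lambda_0$, and (a) gives $F(p(\lambda))<F(s^0)$.

**An equilibrium exists.** For $\lambda\in I$, fix the others at $x(\lambda)$. Their total is $Y=(1-\lambda)(1-\tau(\lambda))$. The conscious player maximises

$$\pi(\sigma)+v\,h_\lambda(\sigma),\qquad h_\lambda(\sigma)=\psi\big(G(p(\lambda;\sigma))\big),\qquad\psi=\ln\circ\,\varphi.$$

Since $0\le h_\lambda\le\ln n$, (2) shows that all maximisers tend to $1-\sqrt{cY}\in(0,1)$ as $v\to0$, uniformly on $I$. For small $v$, they lie in a fixed compact interval $J\subset(0,1)$.

The functions $G(p(\lambda;\cdot))$ are concave and uniformly bounded on $[0,1]$, so they are uniformly Lipschitz on $J$. As $\psi$ is increasing with bounded second derivative, there is a constant $C$ such that

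$$h_\lambda\Big(\frac{\sigma+\sigma'}2\Big)\ge\frac{h_\lambda(\sigma)+h_\lambda(\sigma')}2-C(\sigma-\sigma')^2\qquad(\sigma,\sigma'\in J,\ \lambda\in I).$$

Together with (2), this rules out two distinct maximisers when $v$ is small. The unique maximiser is then continuous in $\lambda$. By (9), for small $v$ it lies below $\tau(\lambda)$ at $\lambda=0$ and above it at $\lambda=2\lambda_0$. It equals $\tau(\lambda)$ for some $\lambda$ in between, and that $x(\lambda)$ is an equilibrium. ∎

## C Proof of Theorem 3

The NTE is safe by Theorem 1. Conversely, let $F$ be safe and multiplicative. By Theorem 2, the vector $h_N=(\frac12,\frac1{2N},\dots,\frac1{2N})$ satisfies $F(h_N)=F(\frac12,\frac12)=2$ for every $N$.

Let $s$ have largest share $m$, and let $j\ge0$ be the least integer with $2^{-j}\le m$. One entry of $h_N^{\otimes j}$ equals $2^{-j}$, and all others are at most $1/N$. Choose $N$ so that $1/N$ is below every positive entry of $s$. Then $h_N^{\otimes j}\prec s$, and so $F(s)\le2^j\le2/m$.

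In the other direction, $s\prec(1/k,\dots,1/k)$ for $k=\lfloor1/m\rfloor$, so $F(s)\ge k\ge1/(2m)$. Applying both bounds to $s^{\otimes L}$ gives

$$\frac1{2m^L}\le F(s)^L\le\frac2{m^L}.$$

Taking $L$-th roots and letting $L\to\infty$ gives $F(s)=1/m$. ∎

## D Proof of Lemma 1 and Theorem 4

**Lemma 1.** Differentiating gives $X\,\partial\ln F_\alpha/\partial x_i=g(s_i/\mu)$. Hence

$$X\frac{\partial u_i}{\partial x_i}=(1-s_i-c_iX)+v_i\,g(s_i/\mu), \tag{10}$$

and (4) is necessary. If $v_i=0$, or if $\alpha\le1$ so that $\ln F_\alpha$ is concave, then $u_i$ is concave in the player's share by (2). In these cases (4) is sufficient.

Now let $\alpha>1$, and put $Y=\sum_{j\ne i}x_j$ and $B=\sum_{j\ne i}x_j^\alpha$. Then

$$g(s_i/\mu)=\frac\alpha{\alpha-1}\cdot\frac{B-Yx_i^{\alpha-1}}{B+x_i^\alpha}.$$

As $x_i$ grows, this decreases until it reaches zero, and is negative afterwards. The first term of (10) is strictly decreasing. So if (4) holds at a point with $s_i\le\mu$, the derivative is positive before that point and negative after it. ∎

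**Theorem 4.** Let $m^0=\max_is_i^0$, and suppose that $\mu>m^0$. We use two facts about an equilibrium.

1. Some player $i$ has $1-c_iX\ge\mu$.
2. Every player $j$ with $s_j<\mu$ has $s_j\ge(1-c_jX)^+$.

For finite $\alpha$, $\mu$ is a weighted power mean of the positive shares, so the largest share is at least $\mu$. Both facts then follow from (4).

For $\alpha=\infty$, $\mu$ is the largest share. The second fact follows from $s_j=a_j(X)^+$. The first follows from (3) if some largest player is selfish. If the largest player is unique, it follows from (7), which gives $1-c_iX=\mu+v_i(1/\mu-1)$.

The first fact gives $1-c_iX>m^0\ge1-c_iX^0$, so $X<X^0$. By the second, every player with $s_j<\mu$ has $s_j\ge s_j^0$. Every other player has $s_j\ge\mu>s_j^0$, and there is at least one such player. The shares therefore sum to more than $1$, a contradiction.

Finally, for $1<\alpha<\infty$ we have $(m^0)^\alpha\le\sum_i(s_i^0)^\alpha=F_\alpha(s^0)^{1-\alpha}$. This rearranges to $F_\infty(s^0)\ge F_\alpha(s^0)^{1-1/\alpha}$. ∎

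## E Proof of Theorem 5

Write $F=F_\alpha$. Since $\alpha\le1$, we have $g(t)\to\infty$ and $tg(t)\to0$ as $t\to0$.

**The game.** Let $\eta\in(0,1/8)$ be small and put $p_N(\eta)=(1-\eta,\eta/N,\dots,\eta/N)$. The value $F(p_N(\eta))$ is at most $2$ for $N=1$, and tends to infinity with $N$. Doubling $N$ at most doubles it, because $p_N(\eta)\otimes(\frac12,\frac12)\prec p_{2N}(\eta)$. Choose $N$ with

$$K\le F(p_N(\eta))\le2K.$$

Take a selfish leader of cost $\eta$ and $N$ players of cost $c=1-\eta/N\ge1/2$. One of these, player 1, has valuation $v$, and the rest are selfish. Then $X^0=1$ and $s^0=p_N(\eta)$.

**Every equilibrium is centralised.** Suppose that an equilibrium has $X<2$. The leader's share is then at least $1-2\eta$, so $s_1\le2\eta$ and $p_N(2\eta)\prec s$. The vector $p_N(\eta)$ is the midpoint of $p_N(0)$ and $p_N(2\eta)$. Concavity of $\ln F$ therefore gives

$$F(s)\le F(p_N(2\eta))\le4K^2.$$

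By (4), $v\,g(8K^2\eta)\le s_1+cX-1\le2$, which is false for small $\eta$.

Hence $X\ge2$, and all selfish players of cost $c$ free ride. The leader and player 1 both contribute, so $s_1=\eta X\ge\eta$. Since $F\ge1$, (4) gives $cX\le1+vg(\eta)$, and therefore

$$s_1\le2\eta\big(1+vg(\eta)\big).$$

This tends to $0$ with $\eta$. For small $\eta$, we obtain $F(s)=F(1-s_1,s_1)\le1+\varepsilon$.

**An equilibrium exists.** For $X\in[2,1/(2\eta)]$, give player 1 the share $s_1=\eta X$ and give the leader the rest. All selfish players satisfy (3). For player 1, expression (10) is at least $vg(4\eta)-2$ at $X=2$, which is positive for small $\eta$. At $X=1/(2\eta)$ it equals $1/2-cX<0$. It vanishes in between, and Lemma 1 gives an equilibrium. ∎

## F Proof of Theorem 6

Put $q=\alpha-1$, $S=\sum_js_j^\alpha=\mu^q$ and $w_i=\alpha v_i/q$. The first term of (1) becomes $-(w_i/\alpha)\ln S$, and (4) becomes

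$$s_i\ge1-c_iX+w_i\big(1-(s_i/\mu)^q\big),\quad\text{with equality if }s_i>0. \tag{11}$$

By the definition of $\mu$,

$$\sum_is_i\big(1-(s_i/\mu)^q\big)=0. \tag{12}$$

**The game.** Let $\delta=1/25$, and let $b\in(0,\delta)$ be sufficiently small in terms of $\alpha$. There are three types of player.

| Type | Number | Cost | Weight $w_i$ |
|---|---|---|---|
| leader | $1$ | $1-b$ | $w_0=9\delta^2b^2$ |
| crowd | $N=\lceil(\delta^4b)^{-\alpha/q}\rceil$ | $1$ | $w=(1-\delta)b$ |
| guardians | $k=\lceil2/(\delta b)\rceil$ | $1$ | $w_*$, chosen below |

The choice of $N$ gives

$$1/N\le\delta^4b,\qquad2^{-q}(\delta^4b)^\alpha\le N^{-q}\le(\delta^4b)^\alpha. \tag{13}$$

In the selfish benchmark, all players of cost $1$ have the same share $1-X^0\le1/N$. The leader's share is $1-(1-b)X^0\le b+1/N$. Hence

$$\sum_i(s_i^0)^\alpha\le(b+1/N)^\alpha+N^{-q}\le(1.01b)^\alpha.$$

This means that $F_\alpha(s^0)^{1-1/\alpha}\ge1/(1.01b)$, which tends to infinity as $b\to0$. Since $4k\le204/b$, it suffices to show that an equilibrium exists and that every equilibrium has $F_\alpha(s)<4k$.

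**An equilibrium exists.** Take $X=1+w$. Give the leader share $\ell$, each guardian share $z=(1-\ell)/k$, and the crowd nothing. The crowd satisfies (11). The leader satisfies it if

$$\ell+w_0\big((\ell/\mu)^q-1\big)=\Delta,\qquad\text{where }\Delta=1-(1-b)X=\delta b+(1-\delta)b^2.$$

For $\ell\in[3\delta b/4,\Delta]$, we have $z<\delta b/2<\ell$, and so $z<\mu<\ell$. Also $\ell/\mu\le\Delta(k+1)\le3$ for small $b$. The second term on the left is thus positive and $O(b^2)$. The left side is below $\Delta$ at $3\delta b/4$ and above it at $\Delta$, so a solution $\ell$ exists.

Choose $w_*=(z+w)/(1-(z/\mu)^q)>0$. The guardians now satisfy (11), so they and the crowd play best responses by Lemma 1.

For the leader, a deviation to share $\sigma$ gives $S(\sigma)=\sigma^\alpha+k((1-\sigma)/k)^\alpha$. This function is convex and at least $(k+1)^{-q}$. Both $\sigma$ and $(1-\sigma)/k$ are at most $S^{1/\alpha}$, so $|S'|\le\alpha S^{q/\alpha}$. It follows that

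$$(-\ln S)''\le(S'/S)^2\le\alpha^2(k+1)^{2q/\alpha}.$$

By (2), $\pi''\le-1$ for small $b$. The leader's utility therefore has second derivative at most

$$-1+\alpha w_0(k+1)^{2q/\alpha}=-1+O(b^{2/\alpha})<0.$$

It is concave in $\sigma$, so the leader also plays a best response.

**Every equilibrium has $F_\alpha(s)<4k$.** Consider any equilibrium. Write $\ell$ for the leader's share and $\xi=X-1$. For fixed $X$ and $\mu$, condition (11) has a unique solution $s_i$. All members of the crowd therefore have the same share $y\le1/N$.

*Step 1: only the leader is at or above $\mu$.* Suppose that a player of cost $1$ has share at least $\mu$. Then (11) gives $1-X\ge\mu$. Applying (11) to the other players shows that every share is at least $\mu$ and that $\ell>\mu$. This contradicts (12).

All players of cost $1$ are thus below $\mu$, and at least one contributes. By (12),

$$\rho:=\ell\big((\ell/\mu)^q-1\big)=\sum_{i\ne\text{leader}}s_i\big(1-(s_i/\mu)^q\big)>0,$$

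where every summand is non-negative. Condition (11) for the crowd gives $\xi\ge-y\ge-1/N$. For the leader, it gives

$$\ell+\frac{w_0\rho}{\ell}=b-(1-b)\xi\le2b. \tag{14}$$

Now suppose that $F_\alpha(s)\ge4k$. The guardians hold at most $k\mu\le1/4$ in total, and $\ell\le2b\le1/4$. Hence $Ny\ge1/2$. Equality in (11) for the crowd gives

$$1-(y/\mu)^q=\frac{\xi+y}{w},\qquad\text{so}\qquad\rho\ge Ny\,\frac{\xi+y}{w}\ge\frac{\xi}{2b}. \tag{15}$$

*Step 2: the leader's share is small.* If $\xi\ge(1-2\delta)b$, then $\rho\ge1/4$ by (15). The left side of (14) is then at least $2\sqrt{w_0\rho}\ge3\delta b$. But $b-(1-b)\xi\le2\delta b+b^2<3\delta b$, a contradiction.

Thus $\xi<(1-2\delta)b$, and (13) and (15) give

$$(y/\mu)^q=\frac{w-\xi-y}{w}\ge\delta-\delta^4\ge\frac\delta2.$$

It follows that $\ell^\alpha\le S=\mu^q\le(2/\delta)N^{-q}$. By (13), $\ell\le2\delta^3b$. Then (14) gives $\rho\le2b\ell/w_0\le4\delta/9$, and (15) gives $\xi\le\delta b$.

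*Step 3: the leader deviates.* The leader's current profit is

$$\ell\big(b-(1-b)\xi\big)\le4\delta^3b^2<0.001\,b^2.$$

The others contribute at most $1+\delta b$ in total. Raising the leader's share to $b/2$ therefore gives a profit of at least

$$\frac b2\Big(1-\frac{(1-b)(1+\delta b)}{1-b/2}\Big)\ge\frac b2\Big(\frac b2-\delta b\Big)=0.23\,b^2.$$

All other shares fall, so $S$ increases by at most $b^\alpha$. Before the deviation, $y\ge1/(2N)$ and (13) give $S\ge Ny^\alpha\ge(\delta^4b/4)^\alpha$. The leader's loss from lower decentralisation is thus at most

$$\frac{w_0}{\alpha}\ln\big(1+(4/\delta^4)^\alpha\big)\le w_0\ln(5/\delta^4)=\frac{81\ln5}{625}\,b^2<0.21\,b^2.$$

The deviation is strictly profitable, which contradicts equilibrium. Hence $F_\alpha(s)<4k$. ∎
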